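# Lagrange Gap Functions for Convexly Constrained Vector Variational Inequalities: Sharp Thresholds for Generic Validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Altangerel, Boţ and Wanka constructed Lagrange and Fenchel-Lagrange gap functions for the Pareto vector variational inequality under a stability hypothesis. We determine when these constructions work for typical data. The constraints $g(x)\le b$ are finite-valued and convex, and the operator is locally Lipschitz with $p$ columns. For almost every constant perturbation of the operator and of $b$, both maps are gap functions if $p\le2$, and also if $p=3$ and $g$ is tame (for instance semialgebraic or analytic). They can fail on an open set of perturbations for $p=3$ with $C^\infty$ constraints, and for every $p\ge4$ with two convex quadratic constraints.

Appending zero columns to the operator leaves the problem unchanged but can repair the gap functions. For $p\ge3$, the number of columns needed for almost every perturbation is, in the worst case, exactly $p-3$ for tame constraints and $\lfloor p/2\rfloor-1$ for analytic ones. For $C^\infty$ constraints it has no bound in terms of $p$. We also find the exact numbers when $b$ is fixed and satisfies Slater's condition.

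**Key words:** conjugate duality, vector variational inequality, gap function, matrix multiplier, generic property, facial reduction

**AMS subject classification:** 49N15, 58E35, 90C29, 90C31

## 1 Introduction

The conjugate duality of Tanino and Sawaragi [21] (see also [17]) is based on Pareto efficiency and admits matrices as multipliers. Altangerel, Boţ and Wanka [1] used it to attach three set-valued gap functions to Giannessi's vector variational inequality [12]. Two of them, the Lagrange and the Fenchel-Lagrange gap function, remove the constraints by means of a multiplier. Their validity is proved in [1, Theorem 5.2] under the hypothesis that an auxiliary vector optimization problem is stable at every feasible point.

For one criterion and convex constraints, Slater's condition provides the multipliers. For several criteria, scalarization provides them at properly efficient points [17], and the weak ordering has its own theory [2]. General Pareto points have been treated with other dual objects, such as lexicographic multipliers [14], sequences of weights [6] and convex processes [11]. These results do not say whether the gap functions of [1] are usually valid.

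In scalar optimization, regularity hypotheses are often justified by showing that they hold after almost every perturbation of the objective and the right-hand side (see [19], [15], [4], [10] and [9]). We ask whether the same justification is available here. The particular difficulty is that the objective matrix of the auxiliary problem depends on the solution. A single variational inequality thus produces a continuum of matrices, and a perturbation need not put all of them in general position.

The answer depends on the number $p$ of criteria. Appending zero columns to the operator does not change the variational inequality, but it gives the multiplier more rows. Consider the least number of zero columns that makes both maps gap functions for almost every constant perturbation. This number is required to work in all dimensions, for all locally Lipschitz operators and for all finite-valued convex constraints of a given class. We prove that it has the following values, where $a_+=\max\{a,0\}$.

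| Convex constraints | Operator perturbed, right-hand side fixed with Slater's condition | Operator and right-hand side perturbed |
|---|---|---|
| arbitrary | $0$ if $p=1$; $\infty$ if $p\ge2$ | $0$ if $p\le2$; $\infty$ if $p\ge3$ |
| tame | $0$ if $p\le2$; $\infty$ if $p\ge3$ | $(p-3)_+$ |
| analytic | $(p-3)_+$ | $(\lfloor p/2\rfloor-1)_+$ |

The original maps of [1] are generically valid throughout a class exactly where the entry is $0$. All lower bounds hold on open sets of perturbations and for operators with columns $x-a_i$. Hence strong monotonicity does not improve them. The lower bounds in the last row use only quadratic constraints.

Section 2 collects the definitions and the tools from convex and tame geometry. In Section 3 we compute the number of zero columns needed at one solution, using the ideas of facial reduction [5] and singularity degree [20]. Section 4 treats two special situations, analytic constraints and operators arising from location problems. Section 5 contains the main theorems, which establish the table.

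## 2 Mathematical preliminaries

Let $C=\mathbb R^p_+$ and let $\Delta\subseteq C$ be the unit simplex. By $\max Y$ we mean the set of Pareto maximal points of $Y$. The unit vectors are denoted by $e_i$, and $\operatorname{cone}S=\{\tau s\mid\tau\ge0,\ s\in S\}$.

Throughout, $g:\mathbb R^n\to\mathbb R^m$ has convex components and $F:\mathbb R^n\to\mathbb R^{n\times p}$. Put
$$E=\{(y,u)\in\mathbb R^n\times\mathbb R^m\mid g(y)\le u\},\qquad K_b=\{y\mid g(y)\le b\},\qquad \pi(y,u)=u .$$
The problem $VVI(F,b)$ asks for $x\in K_b$ such that
$$F(x)^T(y-x)\notin-C\setminus\{0\}\qquad\forall y\in K_b .$$
Slater's condition for $b$ is equivalent to $b\in\operatorname{int}\pi E$. Since $\pi E$ is convex, almost every $b$ with $K_b\ne\emptyset$ satisfies it.

**Definition 2.1** (cf. [1, Definition 5.1]) *A map $\gamma:K_b\rightrightarrows\mathbb R^p$ is a gap function if*

*(i) the points $x$ with $0\in\gamma(x)$ are exactly the solutions of $VVI(F,b)$;*

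*(ii) no value $\gamma(x)$ meets $-C\setminus\{0\}$.*

Written for the constraints $g-b\le0$, the two maps of [1] are
$$\gamma_L(x)=\bigcup_{\Lambda}\max\{\Lambda(u-b)-F(x)^T(y-x)\mid(y,u)\in E\},$$
$$\gamma_{FL}(x)=\bigcup_{T,\Lambda}\max\{\Lambda(u-b)-F(x)^T(y'-x)+T(y'-y)\mid(y,u)\in E,\ y'\in\mathbb R^n\},$$
where $\Lambda\in\mathbb R^{p\times m}$ and $T\in\mathbb R^{p\times n}$ are unrestricted in sign. We call $\Lambda$ a *multiplier* at $x\in K_b$ if
$$F(x)^T(y-x)-\Lambda(u-b)\notin-C\setminus\{0\}\qquad\forall(y,u)\in E .$$

**Lemma 2.1** *Each of $\gamma_L$ and $\gamma_{FL}$ is a gap function if and only if every solution has a multiplier.*

**Proof:** All sets under the maximum contain $0$, as the choice $y=y'=x$, $u=b$ shows. This gives property (ii). It also shows that $0\in\gamma_L(x)$ exactly when $x$ has a multiplier.

The set belonging to $(T,\Lambda)$ contains the set belonging to $\Lambda$, and the two coincide for $T=F(x)^T$. Hence $0\in\gamma_{FL}(x)$ if and only if $0\in\gamma_L(x)$. Finally, taking $u=b$ shows that a point with a multiplier is a solution. □

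For a nonempty closed convex set $G\subseteq\mathbb R^N$, let $G[\varphi]$ be the set of minimizers of the linear functional $\varphi$ on $G$. Put $\mathcal N_G=\{(z,\varphi)\mid z\in G[\varphi]\}$. If $P_G$ is the metric projection, then
$$a\mapsto(z,\varphi)=(P_Ga,\ P_Ga-a)\tag{2.1}$$
is a Lipschitz bijection from $\mathbb R^N$ onto $\mathcal N_G$.

**Lemma 2.2** *For almost every $a$, the pair (2.1) satisfies $z\in\operatorname{ri}G[\varphi]$.*

**Proof:** We use the following theorem of Drusvyatskiy and Lewis [10], which rests on work of Larman [13]. If $f$ is proper, closed and convex, then for almost every $a$ each minimizer $\nu$ of $f-a^T(\cdot)$ satisfies $a\in\operatorname{ri}\partial f(\nu)$.

Let $f$ be the support function of $G$ plus $\frac12\|\cdot\|^2$. The minimizer is $\nu=-\varphi$, and $\partial f(\nu)=G[\varphi]+\nu$. Since $a=z+\nu$, the assertion follows. □

**Definition 2.2** *The map $g$ is tame if its restrictions to all compact cubes are definable in some fixed o-minimal structure on the real field.*

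Semialgebraic maps and real analytic maps are tame. We use the following standard facts (see [7] and [8]).

- Definable families of nonempty sets have definable selections, and definable equivalence relations have definable sets of representatives.
- Definable maps do not increase dimension. The set over which the fibres have dimension $f$ is definable, and its preimage has dimension larger by $f$.
- A definable set has a finite partition into definable $C^1$ manifolds, compatible with finitely many given definable subsets, on which finitely many given definable maps are $C^1$ and of constant rank.

For a nonempty convex set $G\subseteq\mathbb R^n\times\mathbb R^m$ let
$$G(u)=\{y\mid(y,u)\in G\},\qquad V(G)=\{d\in\mathbb R^n\mid(d,0)\in\operatorname{span}(G-G)\}.$$
Then $\dim G=\dim\pi G+\dim V(G)$. Moreover $\dim G(u)\le\dim V(G)$, with equality for $u\in\operatorname{ri}\pi G$. Define
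$$\partial_0G=G,\qquad\partial_1G=G\setminus\operatorname{ri}G,\qquad\partial_2G=\{(y,u)\in G\mid\dim G(u)<\dim V(G)\}.$$
It follows that $\partial_2G\subseteq\partial_1G$, and that $\dim\partial_aG\le\dim G-a$ when $G$ is definable.

A *chain of weight* $a_1+\dots+a_j$ is a sequence $G=G_0,G_1,\dots,G_j$ of nonempty faces of $G$ with $G_i\subseteq\partial_{a_i}G_{i-1}$ and $a_i\in\{1,2\}$. Let $D_t(G)$ be the union of the last members of all chains of weight at least $t$.

**Lemma 2.3** *If $G$ is definable, then so is $D_t(G)$, uniformly in definable families, and $\dim D_t(G)\le\dim G-t$.*

**Proof:** The smallest face containing $z\in G$ is
$$G_z=\{z'\in G\mid z+\varepsilon(z-z')\in G\text{ for some }\varepsilon>0\}.$$
A nonempty face equals $G_z$ exactly for the points $z$ of its relative interior. Since chains have bounded length, definability follows.

Fix a pattern $a_1,\dots,a_j$. Let $\mathcal F_i$ be the family of $i$-th members of chains with this pattern, and let $R_i$ be the union of their relative interiors. Choose a definable set $S_f$ consisting of one relative interior point of each $f$-dimensional member of $\mathcal F_i$. Distinct faces have disjoint relative interiors, so $\dim S_f+f\le\dim R_i$. Therefore
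$$\dim\bigcup_{G'\in\mathcal F_i}\partial_aG'\le\max_f\,(\dim S_f+f-a)\le\dim R_i-a .$$
With $a=a_{i+1}$ this gives $\dim R_{i+1}\le\dim R_i-a_{i+1}$. With $i=j$ and $a=0$ it bounds the union of the last members. There are only finitely many patterns. □

**Lemma 2.4** *Let $F$ be locally Lipschitz and $l\ge0$. Let $\mathcal P\subseteq\mathbb R^n\times\mathbb R^n\times\mathbb R^l\times\Delta$ be definable with $\dim\mathcal P<n+l$. Then for almost every $(M,b)\in\mathbb R^{n\times p}\times\mathbb R^l$ there are no $x$ and $\mu$ with $(x,(F(x)+M)\mu,b,\mu)\in\mathcal P$.*

**Proof:** Let $(x,\xi,b,\mu)\in\mathcal P$ with $\mu_i>0$. The equation $(F(x)+M)\mu=\xi$ expresses the $i$-th column of $M$ as a locally Lipschitz function of $(x,\xi,\mu)$ and the other columns. The exceptional pairs therefore lie in finitely many locally Lipschitz images of manifolds of dimension less than $n+l+(p-1)n=np+l$. □

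## 3 Conjugate duality at a fixed solution

In this section $x$ solves $VVI(F,b)$, and we write $A=F(x)^T$ and $z=(x,b)$. We identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subseteq\mathbb R^p\times\mathbb R^m$. The convex cone
$$Q_0=\{(Ad+c,u)\mid(d,u)\in\operatorname{cone}(E-z),\ c\in C\}$$
need not be closed. Because $x$ is a solution,
$$C\subseteq Q_0,\qquad Q_0\cap(-C)=\{0\}.\tag{3.1}$$
A matrix $\Lambda$ is a multiplier if and only if $\eta-\Lambda u\notin-C\setminus\{0\}$ for all $(\eta,u)\in Q_0$.

Let $W_0=\mathbb R^p\times\mathbb R^m$. For $k\ge1$, let $W_k$ be the largest linear subspace of $\operatorname{cl}Q_{k-1}$, and put $Q_k=Q_{k-1}\cap W_k$. The spaces $W_k$ decrease. Define
$$r_k=p-\dim(W_k\cap\mathbb R^p).$$

Let $\Omega_k$ be the relative interior of the dual cone of $Q_{k-1}$. It is a nonempty open subset of $W_k^\perp$. Each of its elements is nonnegative on $Q_{k-1}$ and vanishes there exactly on $Q_k$. In particular, $Q_k$ is a face of $Q_0$. The $\mathbb R^p$-components of the elements of $W_k^\perp$ form the orthogonal complement of $W_k\cap\mathbb R^p$ in $\mathbb R^p$, which has dimension $r_k$.

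Call an index $k\ge0$ *unresolved* if $C\cap W_k\ne\{0\}$. Then
$$Q_k\ne Q_{k-1}\quad\text{and}\quad W_k\ne W_{k-1}\qquad\text{for every unresolved }k\ge1.\tag{3.2}$$
Indeed, either equality would give $Q_{k-1}\subseteq W_k\subseteq\operatorname{cl}Q_{k-1}$. By convexity $Q_{k-1}=W_k$, contrary to (3.1). Thus only finitely many indices are unresolved.

**Definition 3.1** *The defect of the solution $x$ is $\delta=\max\{k-r_k\mid k\text{ unresolved}\}$.*

The index $k=0$ shows that $\delta\ge0$. By (3.2), $\dim W_k\le p+m-k$ for unresolved $k$, so $\delta\le m$.

**Proposition 3.1** *After $q$ zero columns are appended to $F$, the solution $x$ has a multiplier if and only if $q\ge\delta$.*

**Proof:** Appending the columns replaces $Q_0$ by $Q_0\times\mathbb R^q_+$. For $k\ge1$ it replaces $W_k$ by $W_k\times\{0\}$ and $r_k$ by $r_k+q$. It therefore suffices to treat $q=0$.

(i) Let $\delta=0$, and let $\ell$ be the first index with $C\cap W_\ell=\{0\}$. Then $r_\ell>r_{\ell-1}$, so $r_k\ge k$ for all $k\le\ell$. Hence we can successively choose $(\mu_k,\lambda_k)\in\Omega_k$ such that $\mu_1,\dots,\mu_\ell$ are linearly independent. Take $\Lambda$ with $\Lambda^T\mu_k=-\lambda_k$ for all $k\le\ell$.

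Suppose that $(\eta,u)\in Q_0$ and $\eta-\Lambda u=-c$ with $c\in C$. Every $(\mu_k,\lambda_k)$ vanishes on $(\eta,u)+(c,0)$. If both summands lie in $Q_{k-1}$, it follows that both lie in $Q_k$. By induction $c\in C\cap W_\ell=\{0\}$. Thus $\Lambda$ is a multiplier.

(ii) Let $\Lambda$ be a multiplier and $P(\eta,u)=\eta-\Lambda u$. The cone $Q_0'=P(Q_0)\subseteq\mathbb R^p$ satisfies (3.1). Construct $W_k'$ and $Q_k'$ from it in the same way, with $W_0'=\mathbb R^p$. By induction $P(W_k)\subseteq W_k'$ and $P(Q_k)\subseteq Q_k'$. In particular $W_k\cap\mathbb R^p\subseteq W_k'$.

An index $k$ unresolved for $Q_0$ is therefore unresolved for $Q_0'$. By (3.2), $\dim W_k'\le p-k$, whence $r_k\ge k$. □

Together with Lemma 2.1 this gives the following criterion.

**Corollary 3.1** *With $q$ zero columns appended, each of $\gamma_L$ and $\gamma_{FL}$ is a gap function if and only if all solutions have defect at most $q$. The value $q=m$ always suffices.*

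To estimate the defect we pass to the faces
$$E_k=\{(y,u)\in E\mid(A(y-x),u-b)\in Q_k\}$$
of $E$. All of them contain $z$. Since $Q_k$ is a face of $Q_0$, the set $C\cap W_k$ is a face of $C$, and
$$Q_k=\{(Ad+c,u)\mid(d,u)\in\operatorname{cone}(E_k-z),\ c\in C\cap W_k\}.\tag{3.3}$$

**Lemma 3.1** *If $r_k=r_{k-1}$, then there is $\lambda'\in\mathbb R^m$ such that $\lambda'^T(u-b)$ is nonnegative on $E_{k-1}$ and vanishes there exactly on $E_k$.*

**Proof:** Take an element of $\Omega_k$. Since $W_k\cap\mathbb R^p=W_{k-1}\cap\mathbb R^p$, some element of $W_{k-1}^\perp$ has the same $\mathbb R^p$-component. Their difference has the form $(0,\lambda')$ and agrees with the first element on $Q_{k-1}$. □

**Lemma 3.2** *Let $b$ satisfy Slater's condition. Then $r_1\ge1$. If moreover $\delta>0$, then:*

*(i) there is $(\mu,\lambda)\in\Omega_1$ such that $\mu\in\Delta$ has a zero component, $E_1=E[(A^T\mu,\lambda)]$ and $C\cap W_1=C\cap\mu^\perp$;*

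*(ii) $V(E_1)\times\{0\}\not\subseteq\operatorname{cone}(E-z)$.*

**Proof:** Suppose that $r_1=0$. Then the index $1$ is unresolved. By (3.2), $\Omega_1$ contains a nonzero element, necessarily of the form $(0,\lambda)$. This is impossible, because $Q_0$ projects onto $\mathbb R^m$.

Now let $\delta>0$. The maximum in Definition 3.1 is then attained at some $k\ge2$, so the indices $1$ and $2$ are unresolved.

(i) Choose $(\mu,\lambda)\in\Omega_1$ with $\mu\ne0$. Since $C\subseteq Q_0$, we may normalize $\mu\in\Delta$. Both equalities follow from the properties of $\Omega_1$. The vector $\mu$ has a zero component because $C\cap W_1\ne\{0\}$.

(ii) There is a linear map $S:\mathbb R^m\to\mathbb R^n$ with $d-Su\in V(E_1)$ for all $(d,u)\in\operatorname{span}(E_1-z)$. By (3.3), $Q_1$ lies in the closed polyhedral cone
$$\{(Av+ASu+c,u)\mid v\in V(E_1),\ u\in\mathbb R^m,\ c\in C\}.$$
Hence $W_2\cap\mathbb R^p\subseteq AV(E_1)+C$. If (ii) were false, the right-hand side would lie in $Q_0$. Then (3.1) would give $C\cap W_2=\{0\}$, a contradiction. □

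**Remark 3.1** For $p=1$, assertion (i) is impossible. Thus Slater's condition gives $\delta=0$, which is the classical multiplier rule.

## 4 Special cases

**Analytic constraints.** We keep the notation of Section 3. Let $J(x)=\{i\mid g_i(x)=b_i\}$. Let $J_k\subseteq J(x)$ consist of the indices $i$ for which $u_i=g_i(y)$ holds on all of $E_k$. For an index set $J$, let $V_J$ be the space of directions along which all $g_i$, $i\in J$, are constant.

**Proposition 4.1** *Let $g$ be real analytic. Then $V(E_k)=V_{J_k}$, and $i\notin J_k$ if and only if $(0,e_i)\in W_k$. For every unresolved $k\ge1$ there is $d_k\in V(E_{k-1})\setminus V(E_k)$ such that*
$$\nabla g_i(x)^Td_k=0\quad(i\in J_k),\qquad\nabla g_i(x)^Td_k<0\quad(i\in J(x)\setminus J_k).$$

**Proof:** At a point $\bar z\in\operatorname{ri}E_k$, exactly the constraints in $J_k$ are tight. The space $L_k=\operatorname{span}(E_k-z)$ consists of the directions $(d,u)$ with $\bar z\pm\varepsilon(d,u)\in E$ for some $\varepsilon>0$.

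An analytic convex function that is affine on a segment is affine on the whole line. By [16, Theorem 8.8] it is then affine, with the same slope, on all parallel lines. Hence
$$L_k=\{(d,u)\mid g_i(y+\tau d)=g_i(y)+\tau u_i\ \text{ for all }y,\ \tau\text{ and }i\in J_k\}.$$
Since $E_k=E\cap(z+L_k)$, the first two assertions follow. Moreover,
$$\operatorname{cl}\operatorname{cone}(E_k-z)=T_k:=\{(d,u)\in L_k\mid u_i\ge\nabla g_i(x)^Td,\ i\in J(x)\}.$$
Indeed, an element of $T_k$ belongs to $\operatorname{cone}(E_k-z)$ once all its coordinates $u_i$, $i\notin J_k$, are slightly increased. As $T_k$ is polyhedral, $\operatorname{cl}Q_k$ is obtained by putting $T_k$ in place of $\operatorname{cone}(E_k-z)$ in (3.3).

Let $0\ne c^0\in C\cap W_k$ and $u^0=-\sum_{i\notin J_k}e_i$. Then $(-c^0,u^0)\in W_k\subseteq\operatorname{cl}Q_{k-1}$. So there are $d$ and $c\in C\cap W_{k-1}$ with
$$(d,u^0)\in T_{k-1},\qquad Ad+c=-c^0 .$$
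Thus $d\in V_{J_{k-1}}$. Also, $\nabla g_i(x)^Td$ is at most $0$ for $i\in J_k$ and at most $-1$ for $i\in J(x)\setminus J_k$.

Suppose that $\nabla g_i(x)^Td<0$ for some $i\in J_k\setminus J_{k-1}$. Then $(d,u^0-\varepsilon e_i)\in T_{k-1}$ for small $\varepsilon>0$, so $(-c^0,u^0-\varepsilon e_i)\in\operatorname{cl}Q_{k-1}$. Adding $(c^0,-u^0)\in W_k$ gives $(0,-e_i)\in\operatorname{cl}Q_{k-1}$. Since also $(0,e_i)\in Q_{k-1}$, we obtain $(0,e_i)\in W_k$, contrary to $i\in J_k$.

Finally, if $d$ belonged to $V_{J_k}$, then $x+\varepsilon d\in K_b$ for small $\varepsilon>0$. This is impossible, because $Ad\in-C\setminus\{0\}$. Take $d_k=d$. □

**Location problems.** We now describe how solutions of large defect arise. A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

**Definition 4.1** *Let $t\ge1$, $\lambda\in\mathbb R^m_+$, $b=g(x)$ and $z=(x,b)$. Suppose that $g$ is differentiable at $x$, that $Dg(x)$ has rank $m$, and that $Dg(x)h=0$ for some $h\ne0$. The pair $(x,\lambda)$ is $t$-degenerate in the direction $h$ if the face*
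$$\Phi=\{(y,u)\in E\mid\lambda^T(u-b)=\lambda^TDg(x)(y-x)\}$$
*has the following properties for some linear map $\sigma:\mathbb R^t\to\mathbb R^m$ and some $d\in\mathbb R^n$:*

*(a) $\Phi(b)=\{x\}$;*

*(b) $\sigma w\in\operatorname{cone}(\pi\Phi-b)$ for every lexicographically positive $w$;*

*(c) $(d+\tau h,\sigma e_t)\in\operatorname{cone}(\Phi-z)$ for every $\tau\in\mathbb R$.*

The rank condition implies Slater's condition for $b$.

Let $p\ge2$. We add $p-2$ variables on which $g$ does not depend. Given points $a_i=(a_i',a_i'')\in\mathbb R^n\times\mathbb R^{p-2}$, $i=1,\dots,p$, let $F$ be the operator whose $i$-th column at $\hat y$ is $\hat y-a_i$. This is the gradient of $\frac12\|\hat y-a_i\|^2$.

**Proposition 4.2** *Let $(x,\lambda)$ be $t$-degenerate in the direction $h$. Assume that $a_1'',\dots,a_{p-1}''$ are affinely independent, and that the $p$ points $(h^Ta_i',a_i'')$ are affinely independent. Assume also that*
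$$x+Dg(x)^T\lambda=\sum_i\mu_ia_i'$$
*for some $\mu\in\Delta$ whose only zero component is $\mu_p$. Then $\hat x=(x,\sum_i\mu_ia_i'')$ solves $VVI(F,b)$ and has defect at least $t$.*

**Proof:** Put $A=F(\hat x)^T$. Then $A^T\mu=(-Dg(x)^T\lambda,0)$. By convexity of $g$, the functional $(\mu,\lambda)$ is nonnegative on $Q_0$. The corresponding face of the enlarged set $E$ is $\hat\Phi=\Phi\times\mathbb R^{p-2}$.

Suppose that $\hat y$ is feasible and $A(\hat y-\hat x)\le0$. Then $(\hat y,b)\in\hat\Phi$, and the first $p-1$ components of $A(\hat y-\hat x)$ vanish. By (a), $\hat y-\hat x=(0,\zeta)$, and $\zeta^Ta_i''$ is the same for all $i<p$. Hence $\zeta=0$. Thus $\hat x$ is a solution.

Let $H=\mathbb Rh\times\mathbb R^{p-2}$. The second independence assumption makes $A$ injective on $H$. Since $AH\subseteq\mu^\perp$, we get $AH=\mu^\perp$.

Every $(\mu',\lambda')$ in the dual cone of $Q_0$ satisfies the stationarity condition $A^T\mu'=(-Dg(x)^T\lambda',0)$. Hence $\mu'\perp AH$, so $\mu'$ is a multiple of $\mu$. By the rank condition, $\lambda'$ is the same multiple of $\lambda$. Consequently $E_1=\hat\Phi$ and $r_1=1$.

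Let $U_j=\{w\in\mathbb R^t\mid w_1=\dots=w_{j-1}=0\}$. We claim that, for $j=1,\dots,t+1$,
$$r_j=1,\qquad E_j\supseteq\{(\hat y,u)\in\hat\Phi\mid u-b\in\sigma U_j\}.$$
This holds for $j=1$. Assume it for some $j\le t$. By (c), the cone generated by $E_j-(\hat x,b)$ contains a translate of $H\times\{0\}$. Its closure therefore contains $H\times\{0\}$. Thus $\mu^\perp\subseteq W_{j+1}$ and $r_{j+1}=1$.

Let $\lambda'$ be given by Lemma 3.1 for this step. By (b), $\lambda'^T\sigma w\ge0$ for all $w\in U_j$ with $w_j>0$. Hence $\lambda'^T\sigma$ vanishes on $U_{j+1}$, which proves the claim for $j+1$.

Since $e_p\in\mu^\perp\subseteq W_{t+1}$, the index $t+1$ is unresolved. Therefore $\delta\ge t$. □

**Corollary 4.1** *Let $s\ge0$ and let $\alpha^0:\mathbb R^s\to\mathbb R^n$ be affine. Suppose that for all affine $\alpha$ near $\alpha^0$ and all $b$ near $0$ one can solve*
$$\alpha(\theta)=x+Dg(x)^T\lambda,\qquad g(x)=b,\qquad\theta\in[-1,1]^s,\tag{4.1}$$
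*where $(x,\lambda)$ is $t$-degenerate in a direction $h$ with $\|h\|\le2$ and last coordinate $1$. Then for every $p\ge s+2$ there are points $a_1,\dots,a_p$ such that $VVI(F+M,b)$ has a solution of defect at least $t$ for all $(M,b)$ near $(0,0)$. The same holds with $b=0$ fixed in both the assumption and the conclusion.*

**Proof:** Let $a_1'',\dots,a_{p-1}''$ be the vertices of a simplex containing $[-1,1]^{p-2}$ in its interior. For $i<p$, let $a_i'$ be the value of $\alpha^0$ at the first $s$ coordinates of $a_i''$. Put $a_p=(a_1'+e_n,a_1'')$. Both independence assumptions of Proposition 4.2 hold. By compactness they persist under small changes of the points, uniformly in the admissible $h$.

Adding a small $M$ to $F$ is such a change. For the changed points, let $\hat\alpha$ be the affine map with $\hat\alpha(a_i'')=a_i'$ for $i<p$. Solve (4.1) for $\alpha=\hat\alpha(\cdot,0)$. Then apply Proposition 4.2, taking for $\mu_1,\dots,\mu_{p-1}$ the barycentric coordinates of $(\theta,0)$. □

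## 5 Applications to the vector variational inequality

### 5.1 Gap functions for almost every perturbation

We say that *$q$ columns suffice* for a problem if $\gamma_L$ and $\gamma_{FL}$ are gap functions after $q$ zero columns have been appended to its operator. The case $q=0$ concerns the original maps of [1].

**Theorem 5.1** *Let $g:\mathbb R^n\to\mathbb R^m$ be convex and let $F$ be locally Lipschitz. For almost every $(M,b)\in\mathbb R^{n\times p}\times\mathbb R^m$, $q$ columns suffice for $VVI(F+M,b)$, where*

*(i) $q=0$ if $p\le2$;*

*(ii) $q=(p-3)_+$ if $g$ is tame;*

*(iii) $q=(\lfloor p/2\rfloor-1)_+$ if $g$ is real analytic.*

**Proof:** We may assume Slater's condition for $b$ and, by Remark 3.1, that $p\ge2$. By Corollary 3.1 we must bound the defects. Consider a solution $x$ with $\delta=k-r_k>0$, where $k$ is unresolved. Take $(\mu,\lambda)$ from Lemma 3.2, and put
$$z=(x,b),\qquad\xi=(F(x)+M)\mu,\qquad\varphi=(\xi,\lambda).$$

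(i) Here $\mu=e_i$ with $i\in\{1,2\}$. By Lemma 3.2(ii), $z\notin\operatorname{ri}E[\varphi]$. Thus $a=z-\varphi$ belongs to the null set of Lemma 2.2. The pair
$$(Me_i,b)=(\xi-F(x)e_i,\ b)\in\mathbb R^{n+m}$$
is a locally Lipschitz function of $a\in\mathbb R^{n+m}$. It therefore lies in a fixed null set, and so does $(M,b)$.

(ii) By a countable union argument, it is enough to consider points $z$ in the interior of a fixed compact cube $B$. The set $G=E\cap B$ is definable. Put $N=n+m$.

By (2.1), $\dim\mathcal N_G=N$. Hence the functionals $\varphi$ with $\dim G[\varphi]=f$ form a set of dimension at most $N-f$. Lemma 2.3 now gives
$$\dim\{(z,\varphi)\mid z\in D_s(G[\varphi])\}\le N-s .$$
The vectors in $\Delta$ with exactly $s$ positive components form a set of dimension $s-1$. By Lemma 2.4, after discarding a null set of pairs $(M,b)$, every solution under consideration satisfies
$$z\notin D_s(E_1\cap B),\tag{5.1}$$
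where $s\le p-1$ is the number of positive components of $\mu$.

Intersecting the faces $E_j$ with $B$ does not change their affine hulls. By (3.2) and (3.3), each step $j=2,\dots,k$ strictly decreases $E_j$ or $C\cap W_j$. The first happens at most $s-1$ times, by (5.1). The second happens at most $p-s-1$ times, because $\dim(C\cap W_1)=p-s$ and $C\cap W_k\ne\{0\}$. Thus $k\le p-1$ and $\delta\le p-2$.

Lemma 3.1 has the following consequence:
$$r_j=r_{j-1}\ \text{ and }\ V(E_j)\ne V(E_{j-1})\quad\Longrightarrow\quad E_j\cap B\subseteq\partial_2(E_{j-1}\cap B).\tag{5.2}$$
Indeed, every nonempty section of $E_j\cap B$ is then a whole section of $E_{j-1}\cap B$, and its dimension is at most $\dim V(E_j)$.

Suppose that $\delta=p-2$. Then $k=p-1$ and $r_1=\dots=r_k=1$. So $C\cap W_j$ is constant, and all $p-2$ steps decrease $E_j$. By (5.1), the resulting chain can neither contain a step of weight $2$ nor be extended by a face containing $z$.

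The first fact and (5.2) give $V(E_k)=V(E_1)$. The second gives $z\in\operatorname{ri}E_k$. Hence $V(E_1)\times\{0\}\subseteq\operatorname{cone}(E-z)$, contrary to Lemma 3.2(ii). So every positive defect is at most $p-3$.

(iii) We keep (5.1). Among the steps $j=2,\dots,k$, at least $(k-1)-(r_k-r_1)\ge\delta$ satisfy $r_j=r_{j-1}$. By Proposition 4.1 and (5.2), each of them has weight $2$. Hence $2\delta\le s-1\le p-2$. □

**Theorem 5.2** *Let $g:\mathbb R^n\to\mathbb R^m$ be convex, let $F$ be locally Lipschitz, and let $b$ satisfy Slater's condition. For almost every $M$, $q$ columns suffice for $VVI(F+M,b)$, where*

*(i) $q=0$ if $p=1$;*

*(ii) $q=0$ if $p=2$ and $g$ is tame;*

*(iii) $q=(p-3)_+$ if $g$ is real analytic.*

**Proof:** Assertion (i) is Remark 3.1, so let $p\ge2$. Consider again a solution with $\delta=k-r_k>0$, and take $\mu$, $\lambda$, $\xi$ as in the preceding proof. We may suppose that $(x,b)$ lies in the interior of a fixed compact cube $B$, so large that $b\in\operatorname{int}\pi(E\cap B)$.

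(ii) For $\xi'\in\mathbb R^n$ put $\nu(\xi')=\min\{\xi'^Ty\mid(y,b)\in E\cap B\}$. Scalar duality and definable selection give a definable map $\bar\lambda$ with
$$\xi'^Ty+\bar\lambda(\xi')^T(u-b)-\nu(\xi')\ge0\qquad\forall(y,u)\in E\cap B.\tag{5.3}$$
Let $G_{\xi'}$ be the face on which equality holds. Partition $\mathbb R^n$ into finitely many definable $C^1$ manifolds $Y$ on which $\bar\lambda$ and $\nu$ are $C^1$.

Let $\xi'\in Y$ and $(y,u)\in G_{\xi'}$. As a function on $Y$, the left-hand side of (5.3) is minimal at $\xi'$. Hence every tangent vector $\tau$ of $Y$ at $\xi'$ satisfies
$$\tau^Ty+(D\bar\lambda(\xi')\tau)^T(u-b)=D\nu(\xi')\tau .$$
Thus $V(G_{\xi'})$ is orthogonal to the tangent space, and $\dim V(G_{\xi'})\le n-\dim Y$.

Let $\mathcal P$ consist of the pairs $(y,\xi')$ such that $y\in G_{\xi'}(b)$ is not an interior point of this section relative to $y+V(G_{\xi'})$. Its fibre over $\xi'$ has dimension less than $\dim V(G_{\xi'})$. Therefore $\dim\mathcal P<n$.

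Our solution $x$ minimizes $\xi^Ty$ on $K_b$, so $(x,b)\in G_\xi$. Since $(x,b)$ is interior to $B$, the functional $(\mu,\bar\lambda(\xi))$ is nonnegative on $Q_0$, and hence vanishes on $W_1$. It follows that $E_1\cap B\subseteq G_\xi$ and $V(E_1)\subseteq V(G_\xi)$. By Lemma 3.2(ii), $(x,\xi)\in\mathcal P$. Since $\mu\in\{e_1,e_2\}$, Lemma 2.4 with $l=0$ excludes this for almost every $M$.

(iii) Partition $(E\cap B)(b)$ into finitely many definable $C^1$ manifolds $Z$. We require that on each $Z$ the active set be constant and that, for every index set $J$, the following two ranks be constant:

- the rank $\rho_J$ of the gradients $\nabla g_i$, $i\in J$;
- the rank of the projection $Z\to\mathbb R^n/V_J$.

For each pair $(Z,J)$, the set
$$\{(y,\xi')\mid y\in Z,\ \xi'\in\operatorname{span}\{\nabla g_i(y)\mid i\in J\}\}$$
has dimension $\dim Z+\rho_J$.

Let $Z$ contain our solution $x$. Stationarity gives $\xi=-Dg(x)^T\lambda$. By Proposition 4.1, $\lambda$ is supported on $J_1$, since $(\mu,\lambda)\perp W_1$. The vector $\mu$ lies in the relative boundary of $\Delta$, which has dimension $p-2$. By Lemma 2.4, for almost every $M$ we must have
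$$\dim Z+\rho_{J_1}\ge n-p+2.\tag{5.4}$$

For $2\le j\le k$, Proposition 4.1 gives $J_j\ne J_{j-1}$. The vector $d_{j-1}$ annihilates the gradients indexed by $J_{j-1}$, but none of those indexed by $J_j\setminus J_{j-1}$. Hence $\rho_{J_k}\ge\rho_{J_1}+k-1$. The tangent space $T_xZ$ is orthogonal to all active gradients, so
$$\dim Z\le n-\rho_{J_k}\le n-\rho_{J_1}-k+1.\tag{5.5}$$
Together with (5.4), this gives $k\le p-1$ and $\delta\le p-2$.

Suppose that $\delta=p-2$. Then $k=p-1\ge2$ and $r_k=r_{k-1}=1$. By Lemma 3.1,
$$Z\cap(x+V(E_{k-1}))\subseteq E_{k-1}(b)=E_k(b)\subseteq x+V(E_k).$$
By the constant rank theorem, the left-hand side is a manifold whose tangent space at $x$ is $T_xZ\cap V(E_{k-1})$. This space therefore lies in $V(E_k)$, and so $d_k\notin T_xZ$.

However, $d_k$ is orthogonal to the gradients indexed by $J_k$. The first inequality in (5.5) is thus strict, which contradicts (5.4). □

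### 5.2 Failure on open sets of perturbations

**Theorem 5.3** *Let $t\ge1$. In each case below there are a finite-valued convex map $g$ of the stated kind, satisfying Slater's condition at $b=0$, and an operator $F$ with $p$ columns of the form $x-a_i$, such that $VVI(F+M,b)$ has a solution of defect at least $t$:*

*(i) for all $(M,b)$ near $(0,0)$, with*

- *$g$ quadratic and $m=t+1$, if $p\ge2t+2$;*
- *$g$ semialgebraic and $C^1$, if $p\ge t+3$;*
- *$g$ of class $C^\infty$, if $p\ge3$;*

*(ii) for $b=0$ and all $M$ near $0$, with*

- *$g$ quadratic, if $p\ge t+3$;*
- *$g$ semialgebraic and $C^1$, if $p\ge3$;*
- *$g$ merely convex, if $p\ge2$.*

*For these perturbations, fewer than $t$ columns do not suffice.*

**Proof:** In each case we verify the assumption of Corollary 4.1. The constraints are numbered from $0$, and we write $b=(b_0,b')$ and $\lambda=(\lambda_0,\lambda')$. Except in the last construction, $h$ is the last unit vector and $\sigma w=(0,w)$.

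**Quadratic constraints.** We use a chain of parabolas familiar from the theory of error bounds (cf. [20]). For $(x_0,v,\omega)\in\mathbb R\times\mathbb R^t\times\mathbb R^t$, with the convention $\omega_0=0$, let
$$g_0=\tfrac12\|v\|^2-x_0,\qquad g_j=v_j+\omega_j^2-\omega_{j-1}\quad(1\le j\le t).$$
Take $x_b=(\frac12\|b'\|^2-b_0,\,b',\,0)$ and $\lambda=(\lambda_0,0)$ with $\lambda_0>0$. The gradients at $x_b$ are linearly independent and orthogonal to $h$. The face $\Phi$ is given by
$$v=b',\qquad u_0=g_0,\qquad u_j-b_j\ge\omega_j^2-\omega_{j-1}\quad(1\le j\le t).$$
For $u=b$ this successively forces $\omega_1=\dots=\omega_t=0$, which proves (a).

Let $w$ have first nonzero entry $w_j>0$. Put $\omega_i=1+|w_{i+1}|$ for $j\le i<t$, and $\omega_i=0$ otherwise. Then $\varepsilon w_i\ge\varepsilon^2\omega_i^2-\varepsilon\omega_{i-1}$ for all $i$ and small $\varepsilon>0$. This proves (b). Property (c) holds with $d=0$.

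The points $x_b+Dg(x_b)^T\lambda$ form an open ray, of codimension $s=2t$. For $b=0$, let $\alpha^0$ parametrize a complementary affine subspace, with $\alpha^0(0)$ on this ray. With $x=x_b$, equation (4.1) is then a regular square linear system in $(\theta,\lambda_0)$. Its solution depends continuously on $(\alpha,b)$, so Corollary 4.1 applies for $p\ge2t+2$.

For fixed $b=0$, delete the variables $v_2,\dots,v_t$. The gradients remain independent and (a)–(c) remain valid. The codimension is now $s=t+1$, which gives $p\ge t+3$.

**Semialgebraic constraints.** On $\mathbb R^t\times\mathbb R$ define the convex $C^1$ functions
$$\psi_{t+1}(w,\omega)=\omega^2,\qquad\psi_j=\big((\psi_{j+1}-w_j)_+\big)^2\quad(j=t,\dots,1),$$
and let $D=\{\psi_1=0\}$. Then $(0,\omega)\in D$ only for $\omega=0$.

If $w$ has first nonzero entry $w_j>0$ and $\tau\in\mathbb R$, then $\varepsilon(w,\tau)\in D$ for small $\varepsilon>0$. Indeed, at this point $\psi_{j+1}=O(\varepsilon^2)$, so $\psi_j=\dots=\psi_1=0$.

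For $(x_0,v,w,\omega)\in\mathbb R\times\mathbb R^t\times\mathbb R^t\times\mathbb R$ let
$$g_0=\tfrac12\|v\|^2+\psi_1(w,\omega)-x_0,\qquad g_j=v_j+w_j\quad(1\le j\le t).$$
Take $x_b=(\frac12\|b'\|^2-b_0,\,b',\,0,\,0)$ and any $\lambda$ with positive components. The gradients are independent and orthogonal to $h$. The face $\Phi$ is given by $u=g$, $v=b'$ and $(w,\omega)\in D$. The two properties of $D$ give (a)–(c).

The points $x_b+Dg(x_b)^T\lambda$ form a relatively open subset of an affine subspace of codimension $s=t+1$. The preceding linear algebra argument gives the assertion for $p\ge t+3$.

For fixed $b=0$, delete $v$ altogether. The codimension becomes $s=1$, which gives $p\ge3$.

**Smooth constraints.** We first construct a bounded continuous curve $\Gamma:\mathbb R\to\mathbb R^{t+1}$ with the following property:

$(*)$ If $\kappa:[0,1]\to[-4,4]^{t+1}$ is $1$-Lipschitz for the maximum norm, then $\Gamma(v)=\kappa(v)$ for some $v\in[0,1]$.

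The construction is modelled on Schoenberg's space-filling curve [18]. Let $L=2^{t+2}$. Choose a continuous $1$-periodic map $\chi$ into $[-1,1]^{t+1}$ which takes each vertex of this cube as its constant value on some interval $[i/L,(i+1)/L]$. Put
$$R_k=4(3/4)^k,\qquad\Gamma(v)=\sum_{k\ge0}\tfrac12R_k\,\chi(L^kv).$$
Let $\Gamma_k$ be the sum of the first $k$ terms. We find nested $L$-adic intervals $I_k$ of length $L^{-k}$ on which $\Gamma_k$ is constant and $\|\kappa-\Gamma_k\|_\infty\le R_k$.

Start with $I_0=[0,1]$. Given $I_k$, pick $v_k\in I_k$. Choose $I_{k+1}$ so that on it $\chi(L^kv)$ is a vertex whose signs agree with those of $\kappa(v_k)-\Gamma_k(v_k)$. On $I_{k+1}$ the new error is at most $R_k/2+L^{-k}\le R_{k+1}$. The common point of the intervals proves $(*)$.

Let $D'$ be the intersection of $D$ with the closed unit ball, and put
$$\Sigma=\{(v,\eta)\in\mathbb R\times\mathbb R^{t+1}\mid\eta\in\Gamma(v)+D'\}.$$
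If $(\bar v,\bar\eta)\notin\Sigma$, there is an affine function $\ell$ which is positive at $\bar\eta$ and negative on $\Gamma(\bar v)+D'$. Since $\Gamma$ is continuous and bounded, $\ell(\eta)\le a(v-\bar v)^2$ on $\Sigma$ for large $a$. Hence there are countably many functions
$$f_k(v,\eta)=\ell_k(\eta)-a_k(v-\bar v_k)^2,\qquad a_k>0,$$
whose sets of positivity have the complement of $\Sigma$ as their union.

Let $\beta$ be a convex $C^\infty$ function with $0\le\beta'\le1$ which vanishes exactly on $(-\infty,0]$. Choose $\varepsilon_k>0$ so small that $\sum2a_k\varepsilon_k\le1$ and that $\rho=\sum\varepsilon_k\,\beta\circ f_k$ converges locally uniformly with all derivatives. The second derivative of $\beta\circ f_k$ in a direction $(\dot v,\dot\eta)$ is at least $-2a_k\dot v^2$. Thus $\frac12v^2+\rho$ is convex and $C^\infty$, and $\rho\ge0$ vanishes exactly on $\Sigma$.

For $(x_0,v,w,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^t\times\mathbb R$ let
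$$g_0=\tfrac12v^2+\rho(v,w,\omega)-x_0,\qquad g_j=w_j\quad(1\le j\le t).$$
Consider a point $x$ with $v=\bar v$ and $(w,\omega)=\Gamma(\bar v)$, and let $\lambda$ have positive components. Here $\nabla\rho=0$. The face $\Phi$ is given by $u=g$, $v=\bar v$ and $(w,\omega)\in\Gamma(\bar v)+D'$. As before, $(x,\lambda)$ is $t$-degenerate. Equation (4.1) takes the form
$$\alpha(\theta)=\big(\tfrac12v^2-b_0-\lambda_0,\ (1+\lambda_0)v,\ b'+\lambda',\ \omega\big),\qquad(b',\omega)=\Gamma(v).$$

Take $s=1$ and $\alpha^0(\theta)=(-1,\,3\theta,\,(1,\dots,1),\,0)$. For each $v\in[0,1]$, the first two components form a regular linear system for $(\theta,\lambda_0)$. For $(\alpha,b)$ near $(\alpha^0,0)$, its solution is $C^1$-close, as a function of $v$, to
$$\theta=\tfrac13v\big(2+\tfrac12v^2\big)\in[0,\tfrac56],\qquad\lambda_0=1+\tfrac12v^2 .$$
The remaining components determine $\lambda'(v)>0$ and a function $\omega(v)$ which is $C^1$-close to $0$. By $(*)$, $(b',\omega(v))=\Gamma(v)$ for some $v$. Thus (4.1) is solvable, and Corollary 4.1 applies for $p\ge3$.

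**General convex constraints.** By Assouad's theorem [3], the interval $[-1,1]$ with the metric $|\vartheta-\vartheta'|^a$, $0<a<1$, has a bi-Lipschitz embedding into a Euclidean space. Compose it with inverse stereographic projection. We obtain maps $c_1,\dots,c_t$ from $[-1,1]$ into Euclidean unit spheres such that $\|c_j(\vartheta)-c_j(\vartheta')\|^2$ lies between two positive multiples of $|\vartheta-\vartheta'|^{j/(t+1)}$. Write $c=(c_1,\dots,c_t)$.

The variables are $(x_0,v,\omega)$, where $v=(v^1,\dots,v^t)$ has the same format as $c$. Define
$$g_0=\max_{|\vartheta|\le1}\big[\vartheta\omega-\tfrac12\vartheta^2+c(\vartheta)^Tv\big]-x_0,$$
and let the other constraint functions be the coordinates of $v$. Fix $b=0$.

For $|\vartheta|<1$ take $x=(\frac12\vartheta^2,0,\vartheta)$ and $h=(\vartheta,0,1)$. At $x$ the maximizer is unique, so $g_0$ is differentiable there, with gradient $(-1,c(\vartheta),\vartheta)$. All gradients are independent and orthogonal to $h$. For $\lambda$ with positive components, $\Phi$ consists of the points with $u=g$ at which $\vartheta$ attains the maximum. If $v=0$, this forces $\omega=\vartheta$, which proves (a).

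Let $w$ be lexicographically positive and $\tau\in\mathbb R$. Put $v^j=\varepsilon w_jc_j(\vartheta)$ and $\omega=\vartheta+\varepsilon\tau$. The value of the bracket at $\vartheta'$ minus its value at $\vartheta$ is
$$-\tfrac12(\vartheta'-\vartheta)^2+\varepsilon\Big(\tau(\vartheta'-\vartheta)-\tfrac12\sum_jw_j\|c_j(\vartheta')-c_j(\vartheta)\|^2\Big).$$
The coefficient of $\varepsilon$ is bounded. It is nonpositive for $\vartheta'$ near $\vartheta$, because the term with the first nonzero $w_j$ dominates. Hence $\vartheta$ remains a maximizer for small $\varepsilon>0$.

Choosing $x_0=\frac12\vartheta^2+\varepsilon(\vartheta\tau+\sum_jw_j)$ gives $g_0=0$. This proves (b) and (c), with $\sigma w=(0,w_1c_1(\vartheta),\dots,w_tc_t(\vartheta))$. Finally,
$$x+Dg(x)^T\lambda=\big(\tfrac12\vartheta^2-\lambda_0,\ \lambda_0c(\vartheta)+\lambda',\ (1+\lambda_0)\vartheta\big).$$
The first and last components define a local diffeomorphism near $(\vartheta,\lambda_0)=(0,1)$, and $\lambda'>0$ is free. These points therefore cover a neighbourhood of $(-1,(2,\dots,2),0)$. Corollary 4.1 applies with $s=0$, that is, for all $p\ge2$. □

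Theorems 5.1, 5.2 and 5.3 together prove every entry of the table in Section 1.

**Example 5.1** For $t=1$ and $p=4$, the first construction lives in $\mathbb R^5$, with coordinates $(x_0,v,\omega,\zeta_1,\zeta_2)$ and constraints
$$\tfrac12v^2-x_0\le b_0,\qquad v+\omega^2\le b_1 .$$
The two constraint gradients are linearly independent everywhere, and each column $x-a_i$ is strongly monotone. Nevertheless, neither $\gamma_L$ nor $\gamma_{FL}$ is a gap function on a nonempty open set of data $(a_1,\dots,a_4,b)$. The stability hypothesis of [1, Theorem 5.2] therefore fails throughout this set. By Theorem 5.1, one zero column repairs both maps for almost all data.

**Remark 5.1** Theorems 5.1 and 5.2 provide multipliers at all solutions of the variational inequality, which is exactly what the gap property requires. They do not assert that the auxiliary vector optimization problem of [1] is stable at every feasible point.

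## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Conjugate duality in vector optimization and some applications to the vector variational inequality,* Preprint 2006-4, Technische Universität Chemnitz; Journal of Mathematical Analysis and Applications 329, 1010-1035, 2007. Statement numbers refer to the preprint.

[2] Altangerel, L.; Boţ, R.I.; Wanka, G., *Variational principles for vector equilibrium problems related to conjugate duality,* Journal of Nonlinear and Convex Analysis 8, 179-196, 2007.

[3] Assouad, P., *Plongements lipschitziens dans $\mathbb R^n$,* Bulletin de la Société Mathématique de France 111, 429-448, 1983.

[4] Bolte, J.; Daniilidis, A.; Lewis, A.S., *Generic optimality conditions for semialgebraic convex programs,* Mathematics of Operations Research 36, 55-70, 2011.

[5] Borwein, J.M.; Wolkowicz, H., *Regularizing the abstract convex program,* Journal of Mathematical Analysis and Applications 83, 495-530, 1981.

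[6] Che, Y.-K.; Kim, J.; Kojima, F.; Ryan, C.T., *"Near" weighted utilitarian characterizations of Pareto optima,* Econometrica 92, 141-165, 2024.

[7] van den Dries, L., *Tame topology and o-minimal structures,* Cambridge University Press, 1998.

[8] van den Dries, L.; Miller, C., *Geometric categories and o-minimal structures,* Duke Mathematical Journal 84, 497-540, 1996.

[9] Drusvyatskiy, D.; Ioffe, A.D.; Lewis, A.S., *Generic minimizing behavior in semialgebraic optimization,* SIAM Journal on Optimization 26, 513-534, 2016.

[10] Drusvyatskiy, D.; Lewis, A.S., *Generic nondegeneracy in convex optimization,* Proceedings of the American Mathematical Society 139, 2519-2527, 2011.

[11] García-Castaño, F.; Melguizo Padial, M.A., *A set-valued Lagrange theorem based on a process for convex vector programming,* arXiv:2401.10161.

[12] Giannessi, F., *Theorems of alternative, quadratic programs and complementarity problems,* in: Variational inequalities and complementarity problems, Wiley, 151-186, 1980.

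[13] Larman, D.G., *On a conjecture of Klee and Martin for convex bodies,* Proceedings of the London Mathematical Society (3) 23, 668-682, 1971.

[14] Martínez-Legaz, J.E., *Lexicographical order and duality in multiobjective programming,* European Journal of Operational Research 33, 342-348, 1988.

[15] Pataki, G.; Tunçel, L., *On the generic properties of convex optimization problems in conic form,* Mathematical Programming 89, 449-457, 2001.

[16] Rockafellar, R.T., *Convex analysis,* Princeton University Press, 1970.

[17] Sawaragi, Y.; Nakayama, H.; Tanino, T., *Theory of multiobjective optimization,* Academic Press, 1985.

[18] Schoenberg, I.J., *On the Peano curve of Lebesgue,* Bulletin of the American Mathematical Society 44, 519, 1938.

[19] Spingarn, J.E.; Rockafellar, R.T., *The generic nature of optimality conditions in nonlinear programming,* Mathematics of Operations Research 4, 425-430, 1979.

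[20] Sturm, J.F., *Error bounds for linear matrix inequalities,* SIAM Journal on Optimization 10, 1228-1248, 2000.

[21] Tanino, T.; Sawaragi, Y., *Conjugate maps and duality in multiobjective optimization,* Journal of Optimization Theory and Applications 31, 473-499, 1980.
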